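# The Lock-in Threshold: Stagnation Despite Fact-Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model is trained on what people write, and people write after consulting the model. Qiu et al. (2025) showed that under prescribed trust this loop can lock in false beliefs, and asked what happens when people also check facts. We answer this in a Gaussian model. There, $N$ people keep measuring a fixed quantity, a fraction $f$ of them consult an AI, and the AI reports a weighted average of what has been written so far. Users learn how far to rely on the AI by any slowly changing rule that has no regret against fixed levels of trust.

We prove a phase transition at $fM=1$, where $M$ measures the age of the training data and equals $2$ when all data are kept with equal weight. Below the threshold, the AI's long-run accuracy is that of order $N$ people pooling their evidence. At the threshold it is that of order $\sqrt N$ people. Above it, with equally informed people, it tends to that of $1/(fM-1)$ people as $N$ grows. In this last regime, at most times on a logarithmic scale, the AI lies $\Omega(\sqrt N)$ standard errors from the pooled evidence. It stays wrong in the same direction while that evidence grows by a factor $e^{\Omega(N)}$.

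The results hold for linear reliance under any scale-invariant training schedule of bounded variation. They also hold for smooth nonlinear reliance under power-law schedules, which include keeping all data.

## 1 Introduction

**Feedback Loops Under Scrutiny.** Qiu et al. (2025) proposed the *lock-in hypothesis*: a population that both trains and consults a large language model (LLM) can become stuck on false beliefs. In their formal model, agents pass Gaussian beliefs through a trust matrix, and lock-in occurs when its spectral radius exceeds one. Trust is an input to that model. People go on deferring to the AI even when their own measurements refute it. The authors name fact-checking as a counterforce and leave its interaction with the loop open.

This question decides how much the hypothesis matters. If lock-in requires careless users, it can be addressed by helping them calibrate their trust. If it survives calibration, the remedy must be sought in how models are trained and deployed.

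**The Lock-in Threshold.** We let users learn their trust from their own evidence. This rules out convergence to a false value, since each user can do as well as she would alone. A strong form of lock-in nevertheless remains, and we determine exactly when.

- **A Phase Transition in Adoption (Theorem 3.5):** We determine the long-run error of the AI for every learning rule in a broad class. Users may follow different rules and need no knowledge of the loop. Above the threshold, their trust settles so that the average gain of the loop is $1-\Theta(1/N)$.

  > **The Lock-in Threshold**: Let an AI average everything written by a large population of equally informed people, and let its users learn their trust gradually and without regret. If fewer than half of the people use it, its accuracy is proportional to the population. If everyone uses it, it is as accurate as one person.

- **Exponentially Persistent Errors (Theorem 3.6):** Above the threshold, the AI typically holds a belief that the pooled evidence rejects overwhelmingly. The error keeps its sign while the evidence is multiplied by a factor exponential in $N$.
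- **The Signature in Diversity (Corollary 3.7):** With equally informed people, diversity among users collapses in the efficient phase and settles at an explicit positive level in the locked phase.

## 2 Related Work

**Feedback Between People and AI.** Qiu et al. (2025) treat fixed or slowly varying trust matrices that are specified in advance. Acemoglu et al. (2026) add an AI aggregator to DeGroot learning, with fixed reliance and one signal per person. They show that fast retraining can prevent robust improvement. Le (2026) builds on the paradox of Rogers (1988), in which copying spreads because learning is costly. In our model evidence is free, arrives forever, and determines reliance.

**Training on Accumulated Data.** Keeping old data is a known remedy for model collapse (Shumailov et al., 2024; Gerstgrasser et al., 2024). Suppose a prescribed share of the new data is generated by the model. Then the convergence exponent of the sample mean deteriorates once that share exceeds one half (Amin et al., 2026; Turgeman & Tirer, 2026). Wang et al. (2026) obtain a related transition for general estimators, and the same one occurs in Friedman's urn (Freedman, 1965). Our threshold for equal weights comes from this known instability. The outcome differs because our share is learned. The exponent in time never deteriorates, and what is lost is the dependence on the size of the population.

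**Information Loss in Social Learning.** The closest results concern Bayesian agents who act once and know the environment. Larson (2015) shows that old actions in a summary statistic cause persistent errors and can make learning logarithmically slow. Dasaratha & He (2019) show that symmetric generations networks aggregate at most two signals per generation, however large the generations are. Our factor of two for users is a relative of theirs. Dasaratha et al. (2023) find related losses when the state changes.

These works analyse an equilibrium in which behaviour is linear. We assume no equilibrium. Our agents live forever, learn their possibly nonlinear responses along the path, and are shown to produce the same outcome whichever admissible rules they use. Kearns et al. (2025) also replace Bayesians by learning algorithms, on acyclic networks. To our knowledge, the three regimes under learned trust and the exponential persistence are new.

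**Methods.** We use Hardy's inequality, Stein's integration by parts, the corrector method from stochastic averaging, and a theorem of Bogachev & Röckner (1995). Our key lemma bounds a Fisher information by the stability margin of the loop. Identities between Fisher information and Lyapunov exponents were developed by Bedrossian et al. (2022).

## 3 Formal Model

### 3.1 Basic Setup

As in Qiu et al. (2025), people $i=1,\dots,N$ estimate an unknown $\mu\in\mathbb R$. At each time $t\ge1$ they take independent measurements $o_{i,t}\sim\mathcal N(\mu,\sigma_i^2)$, where $0<\sigma_-\le\sigma_i\le\sigma_+$. The *private* and *pooled* means are

$$
\hat\mu_{i,t}=\frac1t\sum_{n\le t}o_{i,n},\qquad \tilde\mu_t=\frac1P\sum_i\frac{\hat\mu_{i,t}}{\sigma_i^2},\qquad P=\sum_i\sigma_i^{-2}.
$$

We score a sequence of estimates $b=(b_t)$ by

$$
\mathrm{Err}_T(b)=\frac1{\log T}\sum_{t\le T}(b_t-\mu)^2 .
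$$

Almost surely, $\mathrm{Err}_T(\hat\mu_i)\to\sigma_i^2$ and $\mathrm{Err}_T(\tilde\mu)\to1/P$. When every $\sigma_i$ equals $\sigma$, we say that an estimate with long-run error $\sigma^2/n$ is *worth $n$ people*.

### 3.2 Training, Trust and Transition Dynamics

**Training.** At time $t$, person $i$ writes down a belief $\hat\nu_{i,t}$. Let $\bar\nu_t$ be the average of these beliefs, and let $\bar\nu_0$ be an arbitrary constant. A *training schedule* is a probability density $k$ of bounded variation on $[0,1]$. It gives the weight of data according to their relative date. The AI answers

$$
a_t=\int_0^1\bar\nu_{\lfloor xt\rfloor}\,k(x)\,dx. \tag{1}
$$

This is the weighted least-squares fit to the corpus. It differs from the AI of Qiu et al., which aggregates only the latest round. The *staleness* of the schedule is

$$
M=\int_0^1x^{-1/2}k(x)\,dx\in(1,\infty).
$$

The *power schedules* are $k(x)=\gamma x^{\gamma-1}$ with $\gamma\ge1$. They have $M=\gamma/(\gamma-\tfrac12)$. The choice $\gamma=1$ keeps all data with equal weight and gives $M=2$.

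**Trust.** A set $A$ of $fN$ people, with $0<f\le1$, are *users*. Beliefs are formed by

$$
\hat\nu_{i,t}=\hat\mu_{i,t}+t^{-1/2}\,\psi_{i,t}\big(\sqrt t\,(a_t-\hat\mu_{i,t})\big). \tag{2}
$$

The *response curve* $\psi_{i,t}$ says how far person $i$ moves, given her disagreement with the AI on the scale of her own uncertainty. Non-users have $\psi_{i,t}=0$.

Fix $K\ge1$. Curves belong to the class $\mathcal C$ of differentiable $\psi$ such that $\psi(0)=0$, $|\psi'|\le K$, and $\psi'$ is $K$-Lipschitz. This class is compact under the metric

$$
\mathrm{dist}(\psi,\phi)=\sup_x\frac{|\psi'(x)-\phi'(x)|}{1+|x|}.
$$

A user's curve at time $t$ may be any measurable function of everyone's measurements up to time $t$.

**Example 3.1 (Linear and Sceptical Users).** A *linear* curve is $\psi(x)=\lambda x$ with $\lambda\in[0,1]$. It gives $\hat\nu_{i,t}=(1-\lambda)\hat\mu_{i,t}+\lambda a_t$. The human update in the human-LLM example of Qiu et al. has this form, with $\lambda$ the share of precision credited to the AI. The curve $\psi(x)=\lambda xe^{-x^2}$ describes a user who discards answers far from her own view.

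**Definition 3.2 (Earned and Gradual Trust).** User $i$'s trust is *earned* if, almost surely, for every $\beta\in[0,1]$,

$$
\limsup_{T\to\infty}\big[\mathrm{Err}_T(\hat\nu_i)-\mathrm{Err}_T\big(\beta a+(1-\beta)\hat\mu_i\big)\big]\le0. \tag{3}
$$

It is *gradual* if, almost surely, for every $h>0$,

$$
\lim_{S\to\infty}\frac1S\int_0^S\mathrm{dist}\big(\psi_{i,\lfloor e^{s+h}\rfloor},\psi_{i,\lfloor e^{s}\rfloor}\big)\,ds=0. \tag{4}
$$

Condition (3) says that no fixed level of trust in the answers she received would have served her better. Condition (4) says that her curve usually changes little while her experience doubles. The curve need not converge. Both conditions can be met by simple fact-checking.

**Proposition 3.3 (Fact-Checking Earns Trust).** *Let $r_t$ be $a_t-\hat\mu_{i,t}$ clipped to $[-c_t,c_t]$, where $c_t=t^{-1/2}\log\log(t+20)$. Suppose user $i$ reports $\hat\nu_{i,t}=\hat\mu_{i,t}+\theta_tr_t$, with $\theta_1\in[0,1]$, and checks the report against her next measurement:*

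$$
\theta_{t+1}=\mathrm{Proj}_{[0,1]}\Big(\theta_t-\frac{r_t\,(\hat\nu_{i,t}-o_{i,t+1})}{\sqrt{\log(t+1)}}\Big).
$$

*This rule has the form (2) with linear curves, and her trust is earned whatever the others do. If every user's trust is earned, hers is also gradual.*

### 3.3 Conditions for Lock-in

All proofs are in Appendix A.

**Assumption 3.4.** Every user's trust is earned and gradual, and at least one of the following holds:

- **(a)** $k$ is a power schedule;
- **(b)** all response curves are linear.

Below, $c$, $C$ and $N_0$ are positive constants that depend only on $k,K,f,\sigma_-,\sigma_+$. They do not depend on the learning rules. The *loop gain* at time $t$ is

$$
\rho_t=\frac MN\sum_i\psi_{i,t}'\big(\sqrt t\,(a_t-\hat\mu_{i,t})\big).
$$

**Theorem 3.5 (Adoption Induces Collective Stagnation).** *Suppose Assumption 3.4 holds and $N\ge N_0$. For Lebesgue-almost every $\mu$, almost surely, every limit point $V$ of $\mathrm{Err}_T(a)$ satisfies the following.*

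1. *If $fM<1$, then $c/N\le V\le C/N$.*
2. *If $fM=1$, then $c/\sqrt N\le V\le C/\sqrt N$.*
3. *If $fM>1$, then $|V-V^*|\le C/\sqrt N$, where $V^*\ge(fM-1)\sigma_-^2$ is the unique positive solution of*

$$
\frac MN\sum_{i\in A}\frac{\sigma_i^2}{\sigma_i^2+V^*}=1. \tag{5}
$$

*In the third case, every limit point of $\frac1{\log T}\sum_{t\le T}\rho_t/t$ lies in $[1-C/N,\,1-c/N]$.*

To read (5), note that $\sigma_i^2/(\sigma_i^2+V)$ is the right level of trust in an independent source with error $V$. A better AI earns more trust, so more of its corpus repeats its earlier answers. Those answers rested on less evidence, and training on them inflates their errors, relative to current uncertainty, by the factor $M$. If the resulting gain exceeds one, the AI falls behind its users and loses their trust. If the gain is clearly below one, averaging over $N$ people makes the AI excellent and trust rises. When $fM>1$, these pressures balance only at gain one.

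At gain one, the loop has almost no tendency to correct an error that is already present.

**Theorem 3.6 (Errors Persist Exponentially Long).** *Suppose Assumption 3.4 holds, $fM>1$, $N\ge N_0$ and $N^{-1/4}\le\epsilon\le1$. Call a real time $\tau\ge1$ locked if there is a sign $\varsigma\in\{-1,1\}$ such that*

$$
\varsigma\,(a_t-\mu)\ge\frac{\epsilon}{\sqrt t}\quad\text{and}\quad\varsigma\,(a_t-\tilde\mu_t)\ge\frac{\epsilon}{\sqrt t}\qquad\text{for all integers }t\in\big[\tau,\ \tau e^{\epsilon^4N}\big].
$$

*For Lebesgue-almost every $\mu$, almost surely,*

$$
\limsup_{T\to\infty}\frac1{\log T}\int_1^T\mathbf 1\{\tau\text{ is not locked}\}\,\frac{d\tau}\tau\le C\epsilon .
$$

The pooled mean has standard error at most $\sigma_+/\sqrt{Nt}$. Throughout a locked period, the population's own data therefore reject the AI's answer by at least $\epsilon\sqrt N/\sigma_+$ standard errors, always in the same direction. Yet no user regrets her trust in the sense of (3).

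For the next statement, let $\bar\nu_{A,t}$ be the users' average belief. Define their *diversity* by

$$
\mathrm{Div}_T=\frac1{\log T}\sum_{t\le T}\frac1{|A|}\sum_{i\in A}(\hat\nu_{i,t}-\bar\nu_{A,t})^2 .
$$

**Corollary 3.7 (Lock-in Among Equally Informed People).** *In the setting of Theorem 3.5, let every $\sigma_i$ equal $\sigma$. Up to an additive error $C/\sqrt N$, the limit points of the AI's error, the users' average error, and the users' diversity are respectively*

$$
\sigma^2(fM-1)_+,\qquad\sigma^2\Big(1-\frac1{fM}\Big)_+,\qquad\sigma^2\Big(1-\frac1{fM}\Big)_+^2 .
$$

The table gives the large-population values. The last two rows require linear curves.

| Training schedule | $M$ | Critical adoption | Worth of the AI at $f=1$ | Worth of a user at $f=1$ |
|---|---|---|---|---|
| All data, equal weight | $2$ | 50% | 1 | 2 |
| Weight proportional to date | $4/3$ | 75% | 3 | 4 |
| Newest half | 1.172 | 85.4% | 5.8 | 6.8 |
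| Newest tenth | 1.026 | 97.4% | 38 | 39 |

There are two ways to restore accuracy of order $N$ in this model. One can keep a large enough share of the corpus free of AI influence or, if $f<1$, favour recent data until $fM<1$. Under full adoption, every schedule covered by the theorem leaves the AI worth a bounded number of people.

The corollary also bears on monitoring. Qiu et al. use falling diversity as an early indicator of lock-in. Under earned trust, users agree almost perfectly when the AI aggregates well. In the locked phase their diversity falls only to a plateau. With equal weights and full adoption, the plateau is one quarter of its level without the AI.

## 4 Limitations

**Meaning of Lock-in.** The AI does not converge to a false value here. Its belief is false relative to the evidence that the population holds, and it is entrenched for a long period that we do not claim is permanent.

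**Time Horizon.** We let $T\to\infty$ at fixed $N$ and average over logarithmic time. We do not bound how soon the long-run regime is reached. A null set of values of $\mu$ is excluded, to allow for cases such as an initial corpus that is exactly right.

**Behaviour and Training.** Users respond to the current answer through a slowly changing curve. This leaves out direct conversation and users who extrapolate across model versions. We have not proved the results for nonlinear curves combined with a general schedule. The state is scalar and fixed, the noise is Gaussian, and training is averaging. The numbers in the table are properties of this model and are not empirical estimates.

## 5 Conclusion

In this model, fact-checking protects each user from doing worse than she would alone, but it does not protect the population's ability to pool evidence. That ability is governed by the product of adoption and staleness. Once the product exceeds one, learned trust holds the loop at its critical point, and a larger population no longer yields a more accurate AI.

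## Impact Statement

This work is theoretical. It suggests that the age of training data and the share written without AI assistance are worth measuring.

## A Mathematical Proofs

We pass to logarithmic time and extract a stationary limit in which the response curves are frozen. In that limit, the stability margin of the loop bounds the dependence between the AI's error and the private errors. Combining this bound with the absence of regret gives one inequality from which all three regimes follow.

A bar denotes an average over all $N$ people. Constants may change from line to line.

### A.1 Logarithmic Time

This subsection uses earned trust but not gradualness.

Write $o_{i,t}=\mu+\sigma_i(B_i(t)-B_i(t-1))$ for independent Brownian motions $B_i$. Set $\hat\nu_{i,0}=\bar\nu_0$, and define $a_\tau$ for real $\tau>0$ by (1). For $s\in\mathbb R$, put

$$
u(s)=e^{s/2}(a_{e^s}-\mu),\qquad y_i(s)=e^{s/2}(\hat\nu_{i,\lfloor e^s\rfloor}-\mu),\qquad z_i(s)=e^{-s/2}B_i(e^s).
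$$

For $s\ge0$, put $\psi_i(s)=\psi_{i,\lfloor e^s\rfloor}$. The $z_i$ are independent stationary Ornstein–Uhlenbeck (OU) processes with covariance $e^{-|s-s'|/2}$.

Let $\kappa(r)=e^{-r/2}k(e^{-r})\mathbf 1_{r\ge0}$. This kernel has bounded variation and satisfies

$$
\kappa(r)\le Ce^{-r/2},\qquad\int\kappa=M,\qquad\int e^{-r/2}\kappa(r)\,dr=1.
$$

Substituting $x=e^{-r}$ in (1) and applying Young's inequality gives

$$
u=\kappa*\bar y,\qquad\int_{-\infty}^Su^2\le M^2\int_{-\infty}^S\bar y^2. \tag{6}
$$

For $k\equiv1$ this is Hardy's inequality. The negative half-line contributes a constant to each integral.

The ergodic theorem for $z$ gives the limits of $\mathrm{Err}_T(\hat\mu_i)$ and $\mathrm{Err}_T(\tilde\mu)$ stated in §3.1. Also $\int_0^{\log(T+1)}y_i^2=\sum_{t\le T}(\hat\nu_{i,t}-\mu)^2$. So (3) with $\beta=0$, together with (6), gives

$$
\limsup_{S\to\infty}\frac1S\int_0^Sy_i^2\le\sigma_i^2,\qquad\limsup_{S\to\infty}\frac1S\int_0^Su^2\le M^2\sigma_+^2. \tag{7}
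$$

In particular, all beliefs up to time $t$ are $O(\sqrt{\log t})$ almost surely.

Translation by $h$ changes a function of bounded variation by $O(|h|)$ in $L^1$. Applied to $e^{-r/2}\kappa(r)$, this gives $|a_\tau-a_t|=O(\sqrt{\log t}/t)$ for $t=\lfloor\tau\rfloor$. Hence, with $t=\lfloor e^s\rfloor$, the quantities $u(s)$, $y_i(s)$ and $\sigma_iz_i(s)$ differ by $o(1)$ from $\sqrt t(a_t-\mu)$, $\sqrt t(\hat\nu_{i,t}-\mu)$ and $\sqrt t(\hat\mu_{i,t}-\mu)$ respectively.

Up to $o(1)$, each $\mathrm{Err}_T$ is therefore the average of the corresponding square over $s\in[0,\log T]$. Moreover, $y_i(s)=Y_i(u(s),z_i(s))+o(1)$, where

$$
Y_i(u,z_i)=\sigma_iz_i+\psi_i(u-\sigma_iz_i) \tag{8}
$$

is evaluated with the curve $\psi_i(s)$.

Finally, define

$$
\mathbf p=(1/\sigma_i)_i,\qquad\tilde z=\mathbf p\cdot z/P,\qquad x=u\,\mathbf p-z\in\mathbb R^N.
$$

Then $|\mathbf p|^2=P$ and

$$
u=\mathbf p\cdot x/P+\tilde z. \tag{9}
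$$

Here $\tilde z$ is the rescaled error of the pooled mean. Up to $o(1)$, $x_i$ equals $\sqrt t(a_t-\hat\mu_{i,t})/\sigma_i$, which is a function of the measurements alone.

### A.2 A Stationary Limit

Fix a realization. Let $\mathbb P_S$ be the law of $(\psi(s),u(s+\cdot),z(s+\cdot))$ when $s$ is uniform on $[0,S]$. It is a law on $\mathcal C^N\times C(\mathbb R)^{N+1}$, where paths carry the topology of locally uniform convergence.

**Lemma A.1.** *For almost every $\mu$, almost surely, the family $(\mathbb P_S)_{S\ge1}$ is tight, and each limit point $(\psi,u,z)$ as $S\to\infty$ has the following properties.*

1. *Given $\psi$, the process $(u,z)$ is stationary. Also $\mathbb E\,u(0)^2<\infty$.*
2. *$u=\kappa*\bar y$, where $y_i(r)=Y_i(u(r),z_i(r))$ with the fixed curves $\psi$.*
3. *$dz=-\frac12z\,dr+dW$, where $W$ is a standard Brownian motion for the filtration $\mathcal H_r=\sigma(\psi,u|_{\le r},z|_{\le r})$.*
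4. *$\tilde z(0)\sim\mathcal N(0,1/P)$ is independent of $(\psi,x(0))$.*

*Proof.* **Tightness.** The space $\mathcal C^N$ is compact, and the law of $z$ converges by the ergodic theorem. For $|r|,|r'|\le R$, (6) and Cauchy–Schwarz give

$$
|u(s+r)-u(s+r')|^2\le C_R|r-r'|\int_{-\infty}^Re^{q/2}\,\bar y(s+q)^2\,dq.
$$

By (7), both this integral and $u(s)^2$ have bounded mean under $\mathbb P_S$. Tightness follows from the Arzelà–Ascoli theorem.

**Parts 1 and 2.** Shifting $s$ by a constant does not change a limit law. By (4), the shift changes $\psi(s)$ by an amount tending to zero in probability. This gives stationarity, and (7) gives the moment bound.

Truncate the convolution in (6) at lag $R$. By (7), the limit superior of the mean absolute error is at most $C\int_R^\infty\kappa$. For each lag $r\le R$, replace $\psi(s-r)$ by $\psi(s)$ in (8). The resulting error tends to zero in probability by (4). It is bounded in $L^2$ by (7), so it tends to zero in $L^1$. Integrating over $r$, passing to the limit with Fatou's lemma, and letting $R\to\infty$ proves part 2 at time zero. Stationarity and continuity extend it to all times.

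**Parts 3 and 4.** We use one elementary fact. If a bounded process satisfies $|\mathbb EX_sX_{s'}|=O(e^{-|s-s'|/2})$, then $S^{-1}\int_0^SX_s\,ds\to0$ almost surely. This follows from Chebyshev's inequality and the Borel–Cantelli lemma along $S=n^2$. We apply it to countable determining families of bounded Lipschitz test functions.

For part 3, let $X_s=F_sG_s$. Here $F_s$ is a test function of $\psi(s)$ and of $(u,z)$ at finitely many fixed nonpositive lags from $s$. The factor $G_s$ is a centred test function of finitely many innovations $z(s+h)-e^{-h/2}z(s)$ with $0\le h\le H$. Then $\mathbb EX_sX_{s'}=0$ whenever $|s-s'|>H$. In the limit, the innovations after time zero thus have the OU law and are independent of $\mathcal H_0$. Stationarity gives the same at every time.

For part 4, give $\mu$ the prior $\mathcal N(0,1)$. Let $m_t$ be its posterior mean given all measurements up to time $t$. Then $Z_t=\sqrt{1+Pt}\,(m_t-\mu)$ is standard normal and independent of those measurements. For $t<t'$,

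$$
Z_t=\sqrt{1+Pt}\,(m_t-m_{t'})+\sqrt{\frac{1+Pt}{1+Pt'}}\;Z_{t'},
$$

and the first term is known at time $t'$.

With $t=\lfloor e^s\rfloor$, let $X_s=F_t\,G(Z_t)$. Here $G$ is a centred test function, and $F_t$ is a test function of the curves and of $(\sqrt t(a_t-\hat\mu_{i,t})/\sigma_i)_i$. Dropping the last term of the display from $Z_t$ would make $\mathbb EX_sX_{s'}$ vanish. Hence $|\mathbb EX_sX_{s'}|=O(\sqrt{t/t'})$. Since $Z_t-\sqrt P\,\tilde z(s)\to0$, part 4 holds almost surely under the prior. By Fubini's theorem it holds for almost every $\mu$. ∎

From now on, fix such a realization and any sequence $S\to\infty$. Pass to a subsequence along which $\mathbb P_S$ converges, and along which the time averages of all pairwise products of $u,y_i,z_i$ converge. It suffices to prove our bounds along every such subsequence.

Write $\langle\cdot\rangle$ for these limiting time averages. Write $\mathbb E$ and $\|\cdot\|$ for expectation and $L^2$ norm under the limit law, with processes evaluated at time zero unless a time is shown.

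Let $F$ be a linear combination of $u,y_i,z_i$. Fatou's lemma gives $\mathbb EF^2\le\langle F^2\rangle$, and we do not assume equality. We do have $\langle z_iF\rangle=\mathbb E[z_iF]$. Indeed, bounded averages of $F^2$ and $z_i^4$ make the product uniformly integrable.

Set

$$
V=\langle u^2\rangle\le M^2\sigma_+^2,\qquad\lambda_i=\mathbb E\,\psi_i'(u-\sigma_iz_i),\qquad\delta=1-M\bar\lambda\le C.
$$

The logarithmic average of $\rho_t$ tends to $1-\delta$ along the subsequence.

### A.3 The Stability Margin Controls Dependence

**Lemma A.2.** *There is a random vector $\eta\in\mathbb R^N$ with $\mathbb E|\eta|^2\le C\delta$ such that*

$$
\mathbb E[z_iG]=\mathbb E[\partial_{z_i}G]+\mathbb E[\eta_iG] \tag{10}
$$

*for every Borel function $G(\psi,u,z)$ that is locally Lipschitz in $z$, with $G\in L^2$ and $\partial_{z_i}G\in L^1$.*

If $u$ were independent of $z$, then (10) would hold with $\eta=0$. The lemma bounds the total defect over all $N$ people by the stability margin.

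*Proof.* We work conditionally on $\psi$ and integrate over $\psi$ at the end.

**Case (a).** Here $\kappa(r)=\gamma e^{-(\gamma-1/2)r}$ for $r\ge0$. Lemma A.1(2) becomes

$$
u'=\gamma(\bar y-u/M)=\tfrac12u+\gamma H(x),\qquad H(x)=\frac1N\sum_i\big(\psi_i(\sigma_ix_i)-\sigma_ix_i\big). \tag{11}
$$

Let $Q$ be the orthogonal projection onto $\mathbf p^\perp$, so that $z=\tilde z\,\mathbf p-Qx$. By (9) and Lemma A.1(3),

$$
dx=\big(\mathbf b(x)+\tilde z\,\mathbf p\big)\,dr-dW,\qquad\mathbf b(x)=\Big(\frac{\mathbf p\cdot x}{2P}+\gamma H(x)\Big)\mathbf p-\frac12Qx.
$$

Apply Itô's formula to $\phi(x)$ with $\phi\in C_c^\infty$, and take expectations. The term containing $\tilde z$ vanishes by Lemma A.1(4). Stationarity gives $\mathbb E[\frac12\Delta\phi+\mathbf b\cdot\nabla\phi]=0$.

We use the following theorem (Bogachev & Röckner, 1995; see also Bogachev et al., 2015, §3.1).

> Let $\pi$ be a probability measure on $\mathbb R^N$. Suppose $|\mathbf b|\in L^2(\pi)$ and $\int(\frac12\Delta\phi+\mathbf b\cdot\nabla\phi)\,d\pi=0$ for all $\phi\in C_c^\infty$. Then $\pi$ has a density in $W^{1,1}$, also written $\pi$. The field $\mathbf g=\nabla\pi/\pi$ is the orthogonal projection of $2\mathbf b$ onto the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$ in $L^2(\pi;\mathbb R^N)$.

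It applies to the law of $x$, since $\mathbf b$ is Lipschitz and $x\in L^2$. Using $\gamma(1-1/M)=\frac12$, we compute

$$
\operatorname{div}\mathbf b=\gamma\big(\overline{\psi'}-1/M\big)-\tfrac12(N-1),\qquad\overline{\psi'}=\frac1N\sum_i\psi_i'(\sigma_ix_i).
$$

The projection property and integration by parts give

$$
\mathbb E|\mathbf g|^2=2\,\mathbb E[\mathbf b\cdot\mathbf g]=-2\,\mathbb E\operatorname{div}\mathbf b=N-1+(2\gamma-1)\big(1-M\,\mathbb E\overline{\psi'}\big).
$$

By Lemma A.1(4), the pair $(u,z)$ has density proportional to $\pi(u\mathbf p-z)\,e^{-P\tilde z^2/2}$. Its logarithmic gradient in $z$ is $-\mathbf g-\tilde z\mathbf p$. Integration by parts along lines in the $z_i$ direction gives (10) with

$$
\eta=z-\tilde z\mathbf p-\mathbf g=-Qx-\mathbf g.
$$

Now $\mathbb E|Qx|^2=\mathbb E|Qz|^2=N-1$ and $\mathbb E[\mathbf g\cdot Qx]=-\operatorname{tr}Q=-(N-1)$. The terms of order $N$ cancel, leaving

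$$
\mathbb E|\eta|^2=(2\gamma-1)\big(1-M\,\mathbb E\overline{\psi'}\big).
$$

**Case (b).** The limiting curves are linear. Let their slopes be $\ell_i\in[0,1]$, with average $\ell$. Write $\frac1N\sum_i(1-\ell_i)\sigma_iz_i=v\,\mathbf n\cdot z$, where $\mathbf n$ is a unit vector. Then $0\le v\le\sigma_+/\sqrt N$, and $v=0$ only if $\ell=1$. Lemma A.1(2) reads

$$
u=\ell\,\kappa*u+v\,\kappa*(\mathbf n\cdot z). \tag{12}
$$

Put $\varphi(r)=e^{-r/2}\mathbf 1_{r\ge0}$ and $\Gamma_\ell=\sum_{n\ge1}\ell^{n-1}\kappa^{*n}*\varphi$. Subtract from (12) its conditional expectation given $\mathcal H_0$. The result is a Volterra equation on $[0,\infty)$ with bounded kernel. Its unique solution that is locally bounded in $L^2$ is

$$
u(r)-\mathbb E[u(r)\mid\mathcal H_0]=v\int_0^r\Gamma_\ell(r-q)\,\mathbf n\cdot dW_q. \tag{13}
$$

If $v=0$, then $u(r)$ is $\mathcal H_0$-measurable. So $\mathbb E[u(r)\tilde z(r)]=e^{-r/2}\mathbb E[u(r)\tilde z(0)]\to0$. But this expectation equals $1/P$ by stationarity, (9) and Lemma A.1(4). Hence $v>0$. Stationarity and (13) then force $\Gamma_\ell\in L^2(\mathbb R)$.

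For any value $\ell\in[0,1/M)$, we have $\int\varphi^2=1$ and $\int\Gamma_\ell\varphi=1/(1-\ell)$. Plancherel's identity gives

$$
I_\ell:=\int\big((1-\ell)\Gamma_\ell-\varphi\big)^2=\frac1{2\pi}\int\frac{|\hat\varphi|^2\,|\hat\kappa-1|^2}{|1-\ell\hat\kappa|^2}\,d\omega\ \ge\ \frac c{1-M\ell}. \tag{14}
$$

For the inequality, integrate over a fixed neighbourhood of zero. There $|\hat\kappa-1|\ge(M-1)/2$ and $|1-\ell\hat\kappa(\omega)|\le1-M\ell+C|\omega|$.

Now $\int\Gamma_\ell^2\ge I_\ell$, and $\Gamma_\ell$ increases pointwise with $\ell$. So $\Gamma_\ell\notin L^2$ for $\ell\ge1/M$, and our average slope must satisfy $M\ell<1$. Iterating (12) then converges in $L^2$ and yields

$$
u(r)=v\int_{-\infty}^r\Gamma_\ell(r-q)\,\mathbf n\cdot dW_q. \tag{15}
$$

Thus $(u,z)$ is jointly Gaussian, and $u=\frac v{1-\ell}(\mathbf n\cdot z+U)$ with $U\sim\mathcal N(0,I_\ell)$ independent of $z$. Gaussian integration by parts gives (10) with $\eta=U\mathbf n/I_\ell$. By (14), $\mathbb E|\eta|^2=1/I_\ell\le C(1-M\ell)$. ∎

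We record one consequence. Let $\phi$ be Lipschitz. Integrate by parts in $\tilde z$, using (9) and Lemma A.1(4), and then apply (10):

$$
\mathbb E\phi'(u)=\mathbb E[(\mathbf p\cdot z)\phi(u)]=\mathbb E[(\mathbf p\cdot\eta)\phi(u)]\le C\sqrt{N\delta}\;\|\phi(u)\|.
$$

Take $\phi$ to be the identity, and then the identity clipped to $[-\epsilon,\epsilon]$. This gives

$$
V\delta\ge c/N,\qquad\mathbb P(|u|\le\epsilon)\le C\epsilon\sqrt{N\delta}. \tag{16}
$$

### A.4 Proof of Theorem 3.5

Let $\beta_i=\sigma_i^2/(\sigma_i^2+V)$ for $i\in A$, and $\beta_i=0$ otherwise. For users, $\beta_i\ge c$ and $(1-\beta_i)\sigma_i^2=\beta_iV$. In particular $\bar\beta\ge c$. Define

$$
w_i=y_i-(1-\beta_i)\sigma_iz_i,\qquad d_i=w_i-\frac{\beta_i}{\bar\beta}\,\bar w .
$$

Both vanish for non-users in the limit. Also define

$$
D=\frac1N\sum_{i\in A}\frac{\langle d_i^2\rangle}{\beta_i},\qquad\mathcal R=\frac1N\sum_{i\in A}\frac{\langle y_i^2\rangle-\beta_iV}{\beta_i},\qquad\Delta=\frac1N+\sqrt{\frac{V\delta}N}.
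$$

We bound $\mathcal R$ from both sides.

**Upper bound.** Apply (3) with $\beta=\beta_i$. Since $\beta_i^2V+(1-\beta_i)^2\sigma_i^2=\beta_iV$,

$$
\langle y_i^2\rangle\le\beta_iV+C\,|\mathbb E[uz_i]|. \tag{17}
$$

By (10), $\mathbb E[uz_i]=\mathbb E[u\eta_i]$. Cauchy–Schwarz gives $\frac1N\sum_i|\mathbb E[uz_i]|\le C\Delta$. Hence $\mathcal R\le C\Delta$.

**Lower bound.** Expanding $y_i=w_i+(1-\beta_i)\sigma_iz_i$ gives, for $i\in A$,

$$
\frac{\langle y_i^2\rangle-\beta_iV}{\beta_i}=\frac{\langle w_i^2\rangle}{\beta_i}+\frac{2V}{\sigma_i}\,\mathbb E[z_iw_i]-\beta_iV.
$$

By (8), $\partial_{z_i}w_i=\sigma_i(\beta_i-\psi_i')$. So (10) gives $\mathbb E[z_iw_i]=\sigma_i(\beta_i-\lambda_i)+\mathbb E[\eta_iw_i]$. Since $\|w_i\|\le C$ and $V\le C$,

$$
\frac VN\sum_i|\mathbb E[\eta_iw_i]|\le CV\sqrt{\delta/N}\le C\Delta.
$$

We also have the algebraic identity $\frac1N\sum_{i\in A}\langle w_i^2\rangle/\beta_i=\langle\bar w^2\rangle/\bar\beta+D$. Therefore

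$$
\mathcal R\ge\frac{\langle\bar w^2\rangle}{\bar\beta}+D+V(\bar\beta-2\bar\lambda)-C\Delta. \tag{18}
$$

We claim that $\langle\bar w^2\rangle\ge V/M^2-C\Delta$. We may assume $\langle\bar w^2\rangle\le V$, since otherwise the claim is immediate. Write $\bar y=\bar w+\zeta$, where $\zeta=\frac1N\sum_i(1-\beta_i)\sigma_iz_i$. Then $\mathbb E\zeta^2\le C/N$. Since $|\partial_{z_i}\bar w|\le C/N$, identity (10) gives $|\mathbb E[\bar w\zeta]|\le C\Delta$. By (6),

$$
V/M^2\le\langle\bar y^2\rangle\le\langle\bar w^2\rangle+C\Delta,
$$

which proves the claim.

Insert the claim and $\bar\lambda=(1-\delta)/M$ into (18), and complete the square:

$$
\frac{V(1-M\bar\beta)^2}{M^2\bar\beta}+\frac{2V\delta}M+D\ \le\ \mathcal R+C\Delta\ \le\ C'\Delta. \tag{19}
$$

**Consequences.** Every term on the left of (19) is nonnegative. So $V\delta\le C/N+C\sqrt{V\delta/N}$, which forces $V\delta\le C/N$ and $\Delta\le C/N$. Together with (16),

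$$
c/N\le V\delta\le C/N,\qquad D\le C/N. \tag{20}
$$

Inequality (19) also gives $\mathcal R\ge-C/N$. By (17), the positive parts of the summands in $\mathcal R$ average to at most $C/N$. Hence

$$
\frac1N\sum_{i\in A}\big|\langle y_i^2\rangle-\beta_iV\big|\le C/N. \tag{21}
$$

Next apply (10) to $d_i$. We have $\mathbb E\,\partial_{z_i}d_i=\big(1-\frac{\beta_i}{N\bar\beta}\big)\sigma_i(\beta_i-\lambda_i)$ and $\|\eta_i\|\le C$. So $|\beta_i-\lambda_i|\le C\|d_i\|$ for $N\ge N_0$. Let

$$
g(V)=M\bar\beta=\frac MN\sum_{i\in A}\frac{\sigma_i^2}{\sigma_i^2+V}.
$$

Averaging over $i$ and using $D\le C/N$ gives

$$
|1-g(V)-\delta|\le C/\sqrt N. \tag{22}
$$

The function $g$ satisfies $g(0)=fM$ and $c\le-g'\le C$ on $[0,M^2\sigma_+^2]$. The three cases now follow from (20) and (22), for $N\ge N_0$.

1. Suppose $fM<1$. Then (22) gives $(1-fM)/2\le\delta\le C$. So $c/N\le V\le C/N$.
2. Suppose $fM=1$. Then $cV\le\delta+C/\sqrt N\le C/(NV)+C/\sqrt N$, so $V\le C/\sqrt N$. Now (22) gives $\delta\le C/\sqrt N$, and hence $V\ge c/\sqrt N$.
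3. Suppose $fM>1$. The root $V^*$ of $g=1$ lies between $(fM-1)\sigma_-^2$ and $(fM-1)\sigma_+^2$. Since $\delta>0$, (22) gives $g(V)\le1+C/\sqrt N$, so $V\ge c$. By (20), $c/N\le\delta\le C/N$, which is the statement about the loop gain. Finally, (22) gives $|g(V)-g(V^*)|\le C/\sqrt N$, so $|V-V^*|\le C/\sqrt N$. ∎

### A.5 Proof of Theorem 3.6

We now have $\delta\le C/N$. The main step is to show that

$$
\mathbb E\sup_{0\le r\le h}|u(r)-u(0)|\le C\sqrt{h/N}\qquad\text{for }1\le h\le N. \tag{23}
$$

**Case (b).** Since $M\ell<1$ and $|\hat\kappa|\le M$,

$$
2\,|1-\ell\hat\kappa(\omega)|\ge|1-\hat\kappa(\omega)/M|\ge c\min\{|\omega|,1\}.
$$

The second inequality holds because $\kappa/M$ is a probability density with positive finite mean. Hence $|\hat\Gamma_\ell(\omega)|=|\hat\varphi\hat\kappa|/|1-\ell\hat\kappa|\le C/|\omega|$.

By (15), given $\psi$, the process $u$ is centred Gaussian, and

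$$
\mathbb E\big[(u(r)-u(r'))^2\mid\psi\big]\le\frac CN\int\frac{|e^{i\omega(r-r')}-1|^2}{\omega^2}\,d\omega\le\frac{C|r-r'|}N.
$$

The Sudakov–Fernique comparison with Brownian motion gives (23).

**Case (a).** We first bound averages of centred functions. Let $h_i(u,z_i)$, possibly depending on $\psi$, be $C$-Lipschitz in $z_i$ with zero Gaussian mean for each fixed $u$. Put $\Xi=\frac1N\sum_ih_i(u,z_i)$. We claim that

$$
\|\Xi\|\le C/\sqrt N,\qquad\big\|\mathbb E[\Xi\mid u,\psi]\big\|\le C/N. \tag{24}
$$

Let $(\mathsf P_r)$ be the OU semigroup in $z_i$, with generator $\mathcal L=\frac12(\partial_{z_i}^2-z_i\partial_{z_i})$. Set $\mathsf Rh_i=\int_0^\infty\mathsf P_rh_i\,dr$. The semigroup contracts Lipschitz constants by $e^{-r/2}$. So $\mathsf Rh_i$ is centred and $2C$-Lipschitz, and $-\mathcal L\mathsf Rh_i=h_i$. The function $G_i=\frac12\partial_{z_i}\mathsf Rh_i$ is therefore bounded and satisfies $z_iG_i-\partial_{z_i}G_i=h_i$.

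Let $\Theta$ be either $\Xi$ or $\mathbb E[\Xi\mid u,\psi]$. Applying (10) to $\Theta G_i$ gives

$$
\mathbb E[\Theta\,\Xi]=\frac1N\sum_i\mathbb E[\Theta\,\eta_iG_i]+\frac1N\sum_i\mathbb E[G_i\,\partial_{z_i}\Theta].
$$

In both cases the left side equals $\|\Theta\|^2$. The first term on the right is at most $C\|\Theta\|\sqrt{\delta/N}\le C\|\Theta\|/N$. The second is at most $C/N$ for the first choice of $\Theta$ and is zero for the second. This proves (24).

Now let $m_i(u)$ be the Gaussian mean of $Y_i(u,\cdot)$. Put

$$
\xi_i=Y_i-m_i,\qquad\xi=\frac1N\sum_i\xi_i,\qquad\chi=\frac1N\sum_i\mathsf R\xi_i,\qquad F(u)=\bar m(u)-u/M.
$$

Because $\psi_i'$ is Lipschitz, each of $\xi_i$, $\mathsf R\xi_i$ and $\partial_u\mathsf R\xi_i=\mathsf R\,\partial_u\xi_i$ is centred and $C$-Lipschitz in $z_i$. By (24), the norms of $\xi$, $\chi$ and $\partial_u\chi$ are at most $C/\sqrt N$.

By (11), $u'=\gamma(F(u)+\xi)$. Stationarity gives $\mathbb E[\phi(u)u'\mid\psi]=0$ for every continuous compactly supported $\phi$. Hence $\mathbb E[u'\mid u,\psi]=0$, that is, $F(u)=-\mathbb E[\xi\mid u,\psi]$. By (24),

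$$
\|F(u)\|\le C/N,\qquad\|u'\|\le C/\sqrt N,\qquad\mathbb E|u'\,\partial_u\chi|\le C/N.
$$

The function $\chi$ is $C^1$ in $u$ and $C^2$ in $z$, and the path $u$ is $C^1$. Itô's formula gives

$$
\chi(r)-\chi(0)=\int_0^r\big(u'\,\partial_u\chi-\xi\big)\,dq+\mathcal M_r, \tag{25}
$$

where $\mathcal M$ is a martingale whose quadratic variation at time $r$ is at most $Cr/N$. Consequently,

$$
\frac{u(r)-u(0)}\gamma=\int_0^r\big(F(u)+u'\,\partial_u\chi\big)\,dq+\mathcal M_r+\chi(0)-\chi(r).
$$

Over $[0,h]$, the expected supremum of the absolute value of the integral is at most $Ch/N$. That of $|\mathcal M|$ is at most $C\sqrt{h/N}$, by Doob's inequality.

For $\chi$, apply (25) on each unit interval $[j,j+1]$. There,

$$
|\chi|\le X_j+\int_j^{j+1}|u'\,\partial_u\chi|,\qquad X_j=|\chi(j)|+\int_j^{j+1}|\xi|+\sup_{j\le r\le j+1}|\mathcal M_r-\mathcal M_j|.
$$

Since $\mathbb EX_j^2\le C/N$, we have $\mathbb E\max_{j\le h}X_j\le C\sqrt{h/N}$. The remaining integrals contribute at most $Ch/N$. As $h\le N$, this proves (23).

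**Conclusion.** The process $\tilde z$ is a stationary OU process with variance $1/P\le C/N$. Splitting into unit intervals gives $\mathbb E\sup_{[0,h]}|\tilde z|\le C\sqrt{h/N}$ for $h\ge1$.

Take $h=\epsilon^4N\in[1,N]$ and consider the closed event

$$
\mathcal B=\{|u(0)|\le3\epsilon\}\ \cup\ \Big\{\sup_{[0,h]}|u-u(0)|\ge\epsilon\Big\}\ \cup\ \Big\{\sup_{[0,h]}|\tilde z|\ge\epsilon\Big\}.
$$

By (16), (23) and Markov's inequality, $\mathcal B$ has probability at most $C\epsilon$ under every limit law. Tightness and the portmanteau theorem give $\limsup_S\mathbb P_S(\mathcal B)\le C\epsilon$.

Outside $\mathcal B$, let $\varsigma$ be the sign of $u(0)$. Then $\varsigma u>2\epsilon$ and $\varsigma(u-\tilde z)>\epsilon$ throughout $[0,h]$. For the original process at integer times, $u(\log t)=\sqrt t(a_t-\mu)$ and $\tilde z(\log t)=\sqrt t(\tilde\mu_t-\mu)$ exactly. So $\tau=e^s$ is locked whenever the path shifted by $s$ lies outside $\mathcal B$. ∎

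### A.6 Proof of Corollary 3.7

The AI's error is given by Theorem 3.5, with $V^*=\sigma^2(fM-1)$ in the third case. All users share the value

$$
\beta=\frac{\sigma^2}{\sigma^2+V}=\min\Big\{1,\frac1{fM}\Big\}+O(N^{-1/2}).
$$

Since $\beta V=\sigma^2(1-\beta)$, inequality (21) gives the users' average error.

The $d_i$ sum to zero over $A$. Writing $\bar y_A$ and $\bar z_A$ for averages over users, we get

$$
y_i-\bar y_A=(1-\beta)\sigma(z_i-\bar z_A)+d_i.
$$

Square this identity and average over users and over time. Since $D\le C/N$, the diversity equals $\sigma^2(1-\beta)^2+O(N^{-1/2})$. ∎

### A.7 Proof of Proposition 3.3

Drop the index $i$. The rule uses the linear curve with slope $\theta_t\min\{1,c_t/|a_t-\hat\mu_t|\}$. Put $\alpha_t=(\log(t+1))^{-1/2}$ and $g_t=r_t(\hat\nu_t-o_{t+1})$. Since $|\hat\nu_t-\hat\mu_t|\le c_t$, we have $\mathbb Eg_t^2\le Cc_t^2$ and $\mathbb E|\hat\nu_t-\mu|\le Cc_t$.

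Projection is nonexpansive, so for every $\beta\in[0,1]$,

$$
(\theta_{t+1}-\beta)^2\le(\theta_t-\beta)^2-2\alpha_tg_t(\theta_t-\beta)+\alpha_t^2g_t^2. \tag{26}
$$

**Trust is earned.** Dividing (26) by $\alpha_t$ and summing, as in Zinkevich (2003), gives

$$
2\sum_{t\le T}g_t(\theta_t-\beta)\le\frac1{\alpha_T}+\sum_{t\le T}\alpha_tg_t^2.
$$

Since $\sum_t\alpha_tc_t^2/\log(t+1)<\infty$, Kronecker's lemma shows that the right side is $o(\log T)$ almost surely. Since $\sum_tc_t^2/\log^2(t+1)<\infty$, the martingales $\sum_{t\le T}r_t(o_{t+1}-\mu)$ and $\sum_{t\le T}\theta_tr_t(o_{t+1}-\mu)$ are also $o(\log T)$. By convexity, simultaneously for all $\beta$,

$$
\sum_{t\le T}\big[(\hat\nu_t-\mu)^2-(\hat\mu_t+\beta r_t-\mu)^2\big]\le2\sum_{t\le T}r_t(\hat\nu_t-\mu)(\theta_t-\beta)\le o(\log T).
$$

For $\beta=0$ this is (3). For $\beta>0$, the law of the iterated logarithm gives $\beta c_t\ge|\hat\mu_t-\mu|$ for all large $t$. From then on, whenever clipping occurs, $\hat\mu_t+\beta r_t$ lies between $\mu$ and $\hat\mu_t+\beta(a_t-\hat\mu_t)$. Clipping therefore only improves the comparator, and (3) follows.

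**Trust is gradual.** For $t<t'$, sum (26) over times $n\in[t,t')$ with $\beta=\theta_t$, and take expectations. The conditional mean of $g_n$ is $r_n(\hat\nu_n-\mu)$, so

$$
\mathbb E(\theta_{t'}-\theta_t)^2\le C\sum_{t\le n<t'}\alpha_nc_n^2.
$$

For $t=\lfloor e^s\rfloor$ and $t'=\lfloor e^{s+h}\rfloor$ with $h$ fixed, the right side is $O(s^{-1/3})$. Hence $\int_1^\infty(\theta_{t'}-\theta_t)^2\,ds/s<\infty$ almost surely. Kronecker's lemma and Cauchy–Schwarz give (4) for the slopes $\theta_t$ and this $h$.

By Fubini's theorem, almost surely this holds for almost every $h$. The set of such $h$ is closed under addition, so it contains every $h>0$.

Finally, suppose every user's trust is earned. Then §A.1 gives $\sum_{t\le T}(a_t-\hat\mu_t)^2=O(\log T)$. Since $tc_t^2\to\infty$, the times at which clipping occurs have logarithmic density zero. At all other times the actual slope equals $\theta_t$, which proves (4). ∎
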